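# A SQUARE-ROOT LAW FOR TRANSPORT CERTIFICATES

Claude

*Autonomous unpublished manuscript*

**SCORING COMPLEXITY OF STRUCTURAL REPLACEMENT VIA LEARNED KERNELS AND COLLISION STATISTICS**

## ABSTRACT

A candidate prior is certified to beat the product family when an upper confidence bound on its Wasserstein error falls below a lower bound for the family. Upper bounds built from empirical couplings inherit the bias of plug-in transport. We determine how much of this bias is avoidable. Fix a finite state space, any cost in $[0,1]$, a known candidate, and any law of observation-wise posteriors. Let $w(N)$ be the expected plug-in cost with $N$ observations. At fixed confidence, one procedure reaches $w(N)+\epsilon$ from $O(\sqrt N/\epsilon^2)$ scoring observations and $O(N/\epsilon^2)$ fitting observations. Its validity does not depend on the fitting data. Conversely, at every instance, no valid bound with $n$ scoring observations is likely to fall below $w(n^2)-O(1/n)$. For normalized Hamming cost and product posteriors, this brackets the sample complexity of structural replacement over all tests. For a family of wide soft modules we obtain the exact exponent, which is half the plug-in exponent. If the candidate must also be sampled, $n^2$ is replaced by $n^{3/2}$. At fixed accuracy, this is attainable up to a logarithm by a bound tuned to the instance, and it cannot be improved for some costs. All results concern sample sizes, not running time.

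**Keywords:** structural replacement certification; optimal transport; upper confidence bound; collision statistic; sample complexity

## 1 Introduction

Discrete world models such as DreamerV2 (Hafner et al., 2021) use a factorized prior, although the aggregate posterior $R=\mathbb E Q_O$ is generally dependent. Anonymous (2026) justifies a richer prior $P$ by a certificate $U<L$. Here $L$ bounds the Wasserstein error of every product distribution from below, and $U$ bounds the error of $P$ from above. Auxiliary objects are fitted and frozen, and the endpoints are then computed on $n$ independent scoring rows.

The main upper endpoint of that paper couples the empirical reference $\widehat R_n$ to $P$. Even an optimal coupling retains the bias of $\widehat R_n$. Appendix D of that paper shows that the bias can remain of constant order until $n$ is exponential in the dimension. This leaves open whether the obstruction belongs to the method or to the problem, and how many scoring rows structural replacement requires.

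We answer in terms of the plug-in curve $w(N)=\mathbb E\,W(\widehat R_N,P)$. State spaces are finite and costs lie in $[0,1]$ throughout.

**Square-root law.** For a known candidate and fixed confidence, $O(\sqrt N/\epsilon^2)$ scoring rows certify the value $w(N)+\epsilon$ (Theorem 1). No valid endpoint with $n$ scoring rows is likely to be below $w(n^2)-O(1/n)$, even if it is designed with knowledge of the instance (Theorem 2). Both statements hold for each reference and candidate separately.

**The role of fitting.** The procedure uses $O(N/\epsilon^2)$ fitting rows. They must follow the target law for the accuracy guarantee, but coverage holds however they were produced. The total number of rows cannot be reduced by more than a logarithmic factor and powers of $\epsilon$, uniformly over a total-variation neighborhood of any instance (Theorem 3).

**Structural replacement.** For Hamming cost and product posteriors, we bound the sample complexity of the best replacement test from both sides, including tests that are not of the form $U<L$ (Theorem 4). For soft modules of growing width, the exponents of the two bounds coincide (Theorem 5).

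**Sampled candidates.** If both distributions are observed only through $n$ draws, an endpoint tuned to the instance matches the plug-in with about $\epsilon^2n^{3/2}/\log n$ rows, up to $O(\epsilon)$. The exponent $3/2$ is optimal over general costs (Theorem 6).

## 2 Related Work

### 2.1 Wasserstein Estimation and Testing

The access model and the replacement criterion are those of Anonymous (2026). Minimax estimation of Wasserstein distances is studied by Niles-Weed and Rigollet (2022) and Kato and Wang (2026).

Identity testing, whose null hypothesis is $R=P$, is known to need about the square root of a covering number (Do Ba et al., 2011; Deng et al., 2017; Lee et al., 2026). These bounds use nets whose radii differ from the separation by constant factors, which changes the exponent in high dimension. The instance-wise bound of Deng et al. assumes a doubling condition.

Our problem is to certify a transport cost that need not be zero. An identity test followed by the triangle inequality does not solve it. For example, if $P$ is a point mass then $w(N)=W(R,P)$ for every $N$, however hard $R$ is to test.

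### 2.2 Verification and Distribution-Free Limits

Chiesa and Gur (2018) verify distribution properties from untrusted advice with square-root dependence on the domain size. Goldwasser et al. (2021) study the analogous question for learning, and Bun et al. (2026) relate it to identity testing. In our results the instance's own plug-in curve takes the place of the domain size.

The proof of Theorem 2 is a resampling argument that is standard in distribution-free inference (McAllester and Stratos, 2020; Hore and Barber, 2026). The new point is that its conclusion is attained, in the sense of Theorem 1, for every transport problem.

### 2.3 Transport and Concentration Tools

Our kernels combine capacity-constrained transport (Korman and McCann, 2015) with weak transport costs (Gozlan et al., 2017). They are fitted by online gradient ascent (Zinkevich, 2003); Genevay et al. (2016) use stochastic dual ascent for transport. Scoring extends the collision statistic of Goldreich and Ron (2000). Theorem 3 adapts moment matching (Valiant and Valiant, 2011; Wu and Yang, 2019). Proposition 2 is a posterior version of output-constrained source coding (Saldi et al., 2015), proved by soft covering (Cuff, 2013).

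## 3 Problem Definition and Plug-In Benchmark

### 3.1 Reference, Candidate, and Cost

Let $\mathcal S$ be finite and let $c:\mathcal S^2\to[0,1]$. Write $W(F,P)$ for the minimum of $\mathbb E c(X,Y)$ over couplings of $F$ and $P$. The function $W$ is jointly convex, and it is 1-Lipschitz in total variation in each argument (Appendix A).

An observation $o$, called a *row*, reveals a distribution $Q_o$ on $\mathcal S$. Rows have law $\mu$, and the reference is $R=R_\mu=\mathbb E_\mu Q_O$. Point masses $Q_o$ give ordinary sample access. The candidate $P$ is known except in Section 7.

The *Hamming setting* means that $\mathcal S=\prod_{g=1}^G[K_g]$, that $c$ is the normalized Hamming distance, and that every $Q_o$ is a product distribution.

### 3.2 Valid Endpoints

An endpoint $U$ is a possibly randomized function of fitting data and of $n$ independent scoring rows with a common law. It is *$\delta$-valid* if
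$$\Pr_\nu\{W(R_\nu,P)\le U\}\ge1-\delta$$
for every value of the fitting data and every scoring law $\nu$.

For independent rows from $\mu$, define
$$\widehat R_N=\frac1N\sum_{i=1}^NQ_{O_i},\qquad w(N)=w_\mu(N)=\mathbb E\,W(\widehat R_N,P),\qquad N(t)=\min\{N:w(N)\le t\}.$$
The curve $w$ is nonincreasing and tends to $W(R,P)$. McDiarmid's inequality gives, for $z>0$,
$$\Pr\{W(\widehat R_N,P)\le w(N)-z/\sqrt N\}\le e^{-2z^2}. \tag{1}$$

The coupling endpoint of Anonymous (2026) is at least $\min\{1,W(\widehat R_n,P)+\sqrt{\log(2/\delta_T)/(2n)}\}$, where $\delta_T$ is its failure budget. By (1), it is at least $w(n)$ with probability at least $1-\delta_T/2$, whichever coupling is used.

### 3.3 Replacement Tests

In the Hamming setting, let $\mathcal F$ be the product family and put
$$\Delta=\Delta(R)=\min_{Q\in\mathcal F}W(R,Q),\qquad \eta(\mu)=\Delta(R)-W(R,P).$$
A *replacement test* certifies with probability at most $0.1$ under every row law $\nu$ with $\eta(\nu)\le0$. Let $n^*$ be the least number of rows with which some replacement test certifies with probability at least $0.9$ under $\mu$. The test may depend on $\mu$, so lower bounds on $n^*$ allow unlimited fitting.

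## 4 Bounded-Collision Kernels and the Upper Endpoint

### 4.1 Population Certificate

Norms and inner products are those of $L^2(P)$. For an integer $N\ge1$, let
$$\mathcal K_N=\{k\ge0:\ \mathbb E_Pk=1,\ \|k\|^2\le N\}.$$
A *kernel* is a measurable map $o\mapsto k_o\in\mathcal K_N$. It sends row $o$ to the distribution $k_oP$. Define
$$\Phi_\mu(k)=\mathbb E_\mu W(Q_O,k_OP)+\tfrac12\big\|\mathbb E_\mu k_O-1\big\|,\qquad \Phi_N^*=\inf_k\Phi_\mu(k). \tag{2}$$

**Lemma 1 (Kernels and the plug-in curve).**

1. Every kernel satisfies $W(R_\nu,P)\le\Phi_\nu(k)$ for every row law $\nu$.
2. Some kernel has $k_o\le N$, $\mathbb E_\mu k_O=1$, and $\Phi_\mu(k)\le w(N)$.
3. For every $N'\ge1$, $w(N')\le\Phi_N^*+\frac12\sqrt{N/N'}$.

The proof is in Appendix B.1.

Estimating the vector $\mathbb E_\mu k_O$ can take $N$ rows, and this is what the plug-in pays for. The certificate (2) needs only its distance from $1$. That distance can be estimated from pairs of rows.

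### 4.2 Fitting

For $\|\psi\|\le\frac12$, let $k_o^\psi$ be the minimum-norm minimizer over $\mathcal K_N$ of
$$W(Q_o,kP)+\langle\psi,k-1\rangle .$$
Let $\Pi$ be the projection onto the ball of radius $\frac12$. Given fitting rows $O'_1,\dots,O'_m$, set $\psi_1=0$ and
$$\psi_{t+1}=\Pi\left(\psi_t+\frac{k^{\psi_t}_{O'_t}-1}{2\sqrt{mN}}\right),\qquad \widehat k_o=\frac1m\sum_{t=1}^mk_o^{\psi_t}. \tag{3}$$
From now on, $\delta\in(0,\frac12)$ and $\ell_\delta=\log(4/\delta)$.

**Lemma 2 (Fitting error).** If the fitting rows are independent with law $\mu$, then with probability at least $1-\delta$,
$$\Phi_\mu(\widehat k)\le\Phi_N^*+4\sqrt{N\ell_\delta/m}.$$

The proof is in Appendix B.2.

### 4.3 Independent Scoring

Freeze a kernel $k$ and let $n\ge16\ell_\delta$. Form $J=\lceil8\log(2/\delta)\rceil$ disjoint batches of $s=\lfloor n/J\rfloor$ scoring rows. In each batch compute the collision statistic
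$$S=\frac1{s(s-1)}\sum_{i\ne j}\langle k_{O_i}-1,\,k_{O_j}-1\rangle .$$
Let $\widehat x$ be a median of the $J$ values $\min\{2,\sqrt{[S]_+}\}$. The endpoint is
$$U=\min\left\{1,\ \frac1n\sum_{i=1}^nW(Q_{O_i},k_{O_i}P)+\frac{\widehat x}2+r_n\right\},\qquad r_n=17N^{1/4}\sqrt{\ell_\delta/n}. \tag{4}$$

**Lemma 3 (Scoring error).** For every kernel and every scoring law $\nu$, with probability at least $1-\delta$,
$$W(R_\nu,P)\le U\le\Phi_\nu(k)+2r_n .$$

The proof is in Appendix B.3. The three lemmas give the main upper bound.

**Theorem 1 (Square-root certificate).** Let $N,m\ge1$ and $n\ge16\ell_\delta$. For every cost in $[0,1]$ and every known candidate, the endpoint (4) with the kernel (3) is $\delta$-valid. If all fitting and scoring rows are independent with law $\mu$, then with probability at least $1-2\delta$,
$$\boxed{U\le w_\mu(N)+4\sqrt{\frac{N\ell_\delta}{m}}+34\,N^{1/4}\sqrt{\frac{\ell_\delta}{n}}.} \tag{5}$$
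The bound also holds with $\Phi_N^*$ in place of $w_\mu(N)$.

The procedure does not know $\mu$, and the remainder does not depend on the size of $\mathcal S$.

## 5 Limits for All Valid Endpoints

### 5.1 Scoring Rows

**Theorem 2 (Pointwise lower bound).** Let $U$ be $\delta$-valid with $n$ scoring rows. For every $\mu$, every value of the fitting data, and every $z>0$,
$$\boxed{\Pr_\mu\{U<w_\mu(n^2)-z/n\}\le2\delta+e^{-2z^2}.} \tag{6}$$

The proof is in Appendix C.1.

At fixed confidence, the best endpoint therefore lies between $w(n^2)-O(1/n)$ and $w(\lceil\epsilon^4n^2\rceil)+O(\epsilon)$ whenever $n\ge\epsilon^{-2}$. For high-dimensional mixtures of products, the factor $\epsilon^4$ has little effect.

**Proposition 1 (Slow variation).** In the Hamming setting, let $P$ be a mixture of $C$ product distributions. For integers $N,B\ge1$,
$$w(N)\le w(NB)+\sqrt{\frac{\log B}{2G}}+\frac12\sqrt{\frac CN}.$$

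**Corollary 1 (Matching value in high dimension).** Under the assumptions of Proposition 1, let $n\ge\max\{16\ell_\delta,\sqrt C\,G^{3/2}\}$, $m\ge n^2/G$, and $N=\lceil n^2/G^2\rceil$. With all rows independent from $\mu$, the endpoint of Theorem 1 satisfies
$$U\le w(n^2)+\sqrt{\log G/G}+47\sqrt{\ell_\delta/G}$$
with probability at least $1-2\delta$.

Both proofs are in Appendix C.2.

### 5.2 Total Rows

A procedure designed for one known $\mu$ needs no fitting rows, by Lemma 1(2). That saving is lost as soon as the procedure must work on a neighborhood of $\mu$.

**Theorem 3 (Local lower bound).** There is an absolute constant $C_0$ with the following property. Let $\epsilon\in(0,\frac12)$ and $s\ge s_0(\epsilon,\delta)$. Suppose that $U$ uses $s$ rows in total, and that it covers $W(R_\nu,P)$ with probability at least $1-\delta$ whenever they are independent with a common law $\nu$. Then for every $\mu$ there is $\mu'$ with $\mathrm{TV}(\mu,\mu')\le\epsilon$ and
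$$\Pr_{\mu'}\left\{U\ge w_{\mu'}\big(\lceil C_0\,s\log s/\epsilon\rceil\big)-2\epsilon\right\}\ge1-2\delta .$$

The proof is in Appendix C.3.

## 6 Sample Complexity of Structural Replacement

### 6.1 Bounds over All Tests

In the Hamming setting, write $D_{\mathrm{flat}}=\sum_gK_g$ and $A_{\mathrm{ref}}=\min_{Q\in\mathcal F}\mathbb E_\mu W(Q_O,Q)$.

**Theorem 4 (Replacement complexity).** In the Hamming setting, every $n\ge n^*$ satisfies
$$w(n^2)\le\min_{Q\in\mathcal F}\mathbb E\,W(\widehat R_{n^2},Q)+\frac1n\le A_{\mathrm{ref}}+\frac1n. \tag{7}$$
For $0<\epsilon<\eta(\mu)$ and an absolute constant $C_1$,
$$\sqrt{N(A_{\mathrm{ref}}+\epsilon)}\le\max\{n^*,\lceil1/\epsilon\rceil\},\qquad n^*\le\frac{C_1}{\epsilon^2}\left(\sqrt{N(\Delta-\epsilon)}+D_{\mathrm{flat}}\log\frac2\epsilon\right). \tag{8}$$

The proof is in Appendix D.1.

The thresholds $A_{\mathrm{ref}}$ and $\Delta$ are close whenever local compression is accurate. Anonymous (2026, Theorem 1 and Appendix E.4) shows that $0\le A_{\mathrm{ref}}-\Delta\le2e+\tau$ for codebooks on an exact fractional cover, with distortion $e$ and structural remainder $\tau$. Our proofs do not use this inequality.

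For comparison, Section 3.2 shows that the empirical coupling certificate succeeds only within its failure budget when $n<N(\Delta)$.

### 6.2 Exact Exponents

**Proposition 2 (Independent modules).** Take $M$ independent copies of a fixed instance $(\mu_1,P_1)$, with the cost averaged over the copies. Put
$$\mathcal I(t)=\inf\left\{I(O;Y):\ O\sim\mu_1,\ Y\sim P_1,\ \mathbb E\,W\big(Q_O,\mathcal L(Y\mid O)\big)\le t\right\}.$$
For $t>W(R_{\mu_1},P_1)$, the function $\mathcal I$ is continuous at $t$, and $M^{-1}\log N(t)\to\mathcal I(t)$.

The proof is in Appendix D.2.

Now split $G=Mb$ binary coordinates into $M$ modules of width $b$, and fix $0<a<\frac12$. For $z\in\{0,1\}^M$, let $V_z$ be the product distribution whose coordinates in module $j$ have mean $\frac12+a(2z_j-1)$. Rows are labels $Z\sim\mathrm{Bern}(p)^{\otimes M}$ with posterior $V_Z$. The candidate is $P=\mathbb E V_{Z'}$ with $Z'\sim\mathrm{Bern}(q)^{\otimes M}$. These are the soft modules of Anonymous (2026, Appendix H.3), with biased labels and a modulewise candidate.

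**Theorem 5 (Exact exponent for soft modules).** Fix $0<p<\frac12$ and $0<q<2p$. Let $M\to\infty$ and $b\to\infty$ with $\log b=o(M)$. Then $\eta\to2a(p-|p-q|)>0$, and
$$\boxed{\frac{\log n^*}M\to\frac{I_{p,q}}2,\qquad\frac{\log N(\Delta)}M\to I_{p,q},}$$
where, with $h$ the binary entropy in nats,
$$I_{p,q}=h(p)-q\log2-(1-q)\,h\!\left(\frac{p-q/2}{1-q}\right)>0 .$$

The proof is in Appendix D.3.

A constant improvement over the whole product family can thus require exponentially many rows under every test. Exactly half of the plug-in exponent is intrinsic to the problem.

## 7 Candidates Observed through Samples

Suppose now that rows are point masses and that the endpoint receives $n$ independent draws from each of two unknown distributions. Call it *two-sample valid* if it covers $W(R',P')$ with probability at least $0.9$ under every pair $(R',P')$.

**Theorem 6 (Three-halves law).** There is an absolute constant $c_0>0$ such that the following hold.

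1. Let $\epsilon\in(0,\frac12]$ and $n\ge2$, and suppose that $N=\lfloor c_0\epsilon^2n^{3/2}/\log n\rfloor\ge n$. For every cost in $[0,1]$ and every $(R,P)$, some two-sample valid endpoint, depending on $(R,P)$, is at most $w(N)+7\epsilon$ with probability at least $0.9$ under $(R,P)$.
2. For every $n$ there are a finite space, a $\{0,1\}$-valued cost, and a pair $(R,P)$ with two properties. For every $\epsilon>0$, $w(N')\le\epsilon$ whenever $N'\ge2n^{3/2}/\epsilon^2$. Under $(R,P)$, every two-sample valid endpoint is at least $0.4$ with probability at least $3/4$.

The proof is in Appendix E.

The resulting sample size $N^{2/3}$ also appears in closeness testing (Batu et al., 2000). There, advance knowledge of the instance would reduce the problem to two identity tests. Part 2 holds even with that knowledge.

## 8 Discussion

The saving applies to the rows on which coverage rests. Fitting rows may come from a simulator or from dependent trajectory frames without affecting validity. Theorem 3 shows that the saving does not extend to the total number of rows when $\mu$ is unknown.

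Several limitations remain. The minimization in (3) and the inner products in (4) range over $\mathcal S$, so we make no claim of computational efficiency. The accuracy is additive, so the theorems do not give sharp polynomial rates in fixed dimension. The bounds in (8) need not match when $A_{\mathrm{ref}}-\Delta$ is large. The hard cost in Theorem 6 is not a Hamming distance, and we do not determine the two-sample exponent for Hamming cost.

## 9 Conclusion

For a known candidate, a bounded cost, and fixed additive accuracy, $n$ scoring rows can certify what the plug-in reports from about $n^2$ rows, and no valid endpoint does substantially better at any instance. For wide soft modules this determines the exponential cost of structural replacement over all tests.

## A Probability and Transport Tools

Mixing couplings proves that $W$ is jointly convex. Gluing an optimal coupling to a maximal coupling changes the cost only when the maximal coupling disagrees, which proves the Lipschitz property. The curve $w$ is nonincreasing because $\widehat R_{N+1}$ is the average of its leave-one-out versions.

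Suppose one marginal of a coupling is a mixture $\sum_i\alpha_iF_i$. We can *attach a label* $I\sim\alpha$ such that this marginal is $F_i$ given $I=i$. It suffices to draw $I$ from its posterior given the state.

Besides the inequalities of Hoeffding, Azuma, and McDiarmid, we use two results.

- (Pinelis, 1994, Theorem 3.5.) Martingale differences $d_1,\dots,d_m$ in a Hilbert space with $\|d_t\|\le\beta$ satisfy $\Pr\{\|\sum_td_t\|\ge r\}\le2e^{-r^2/(2m\beta^2)}$.
- (Marton's inequality; Marton, 1986.) For the normalized Hamming distance on $G$ coordinates, every $F$ and every product $V$ satisfy $W(F,V)\le\sqrt{\mathrm{KL}(F\|V)/(2G)}$.

## B Proofs for the Upper Endpoint

### B.1 Proof of Lemma 1

**Part 1.** Put $\bar k=\mathbb E_\nu k_O$. Convexity gives $W(R_\nu,\bar kP)\le\mathbb E_\nu W(Q_O,k_OP)$. Cauchy–Schwarz gives $\mathrm{TV}(\bar kP,P)\le\frac12\|\bar k-1\|$. The Lipschitz property combines the two.

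**Part 2.** Given $O_1,\dots,O_N$, choose an optimal coupling $(X,Y)$ of $\widehat R_N$ and $P$ measurably, and attach the uniform row label $I$. Let $P_i$ be the law of $Y$ given the rows and $I=i$. Then
$$\frac1N\sum_iP_i=P,\qquad\frac1N\sum_iW(Q_{O_i},P_i)\le W(\widehat R_N,P).$$
In particular $P_i\le NP$. The row $O_I$ has law $\mu$. Define $k$ by $k_oP=\mathbb E[P_I\mid O_I=o]$. Then $0\le k_o\le N$ and $\mathbb E_Pk_o=1$, so $\|k_o\|^2\le N$. Also $\mathbb E_\mu k_O=1$. Jensen's inequality gives $\Phi_\mu(k)\le\mathbb E\,W(Q_{O_I},P_I)\le w(N)$.

**Part 3.** Apply Part 1 to the empirical law of $N'$ rows, and take expectations using
$$\mathbb E\Big\|\frac1{N'}\sum_ik_{O_i}-\mathbb E_\mu k_O\Big\|^2\le\frac N{N'}.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

The set $\mathcal K_N$ is convex, so $\widehat k$ is a kernel for all fitting data. Put
$$g_t=k^{\psi_t}_{O'_t}-1,\qquad\bar g_t=\mathbb E_\mu k_O^{\psi_t}-1,\qquad d_t=g_t-\bar g_t,\qquad\gamma=\frac1{2\sqrt{mN}}.$$
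Then $\|g_t\|^2\le N$, and the $d_t$ are martingale differences of norm at most $2\sqrt N$.

**Step 1: regret.** For $\|\psi\|\le\frac12$, nonexpansiveness of $\Pi$ gives
$$2\gamma\langle\psi-\psi_t,g_t\rangle\le\|\psi_t-\psi\|^2-\|\psi_{t+1}-\psi\|^2+\gamma^2N.$$
Summing over $t$ and maximizing over $\psi$ yields
$$\tfrac12\Big\|\sum_tg_t\Big\|\le\sum_t\langle\psi_t,g_t\rangle+\tfrac12\sqrt{mN}.$$

**Step 2: passage to means.** With probability at least $1-\delta$, the Pinelis and Azuma inequalities give
$$\Big\|\sum_td_t\Big\|\le\sqrt{8mN\ell_\delta},\qquad\sum_t\langle\psi_t,d_t\rangle\le\sqrt{2mN\ell_\delta}.$$
Since $\ell_\delta>1$, on this event
$$\tfrac12\Big\|\sum_t\bar g_t\Big\|\le\sum_t\langle\psi_t,\bar g_t\rangle+4\sqrt{mN\ell_\delta}. \tag{B1}$$

**Step 3: comparison.** For any kernel $k$, the definition of $k^{\psi_t}$ gives
$$\mathbb E_\mu W(Q_O,k_O^{\psi_t}P)+\langle\psi_t,\bar g_t\rangle\le\mathbb E_\mu W(Q_O,k_OP)+\langle\psi_t,\mathbb E_\mu k_O-1\rangle\le\Phi_\mu(k).$$
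Average over $t$. Convexity of $W$, the identity $\mathbb E_\mu\widehat k_O-1=m^{-1}\sum_t\bar g_t$, and (B1) then give $\Phi_\mu(\widehat k)\le\Phi_\mu(k)+4\sqrt{N\ell_\delta/m}$. ∎

### B.3 Proof of Lemma 3

We have $J\le8\ell_\delta$, so $s\ge2$ and $s\ge n/(16\ell_\delta)$. Put $z_o=k_o-1$, $\bar z=\mathbb E_\nu z_O$, and $x=\|\bar z\|$. Then $\mathbb ES=x^2$.

**Step 1: variance under an arbitrary law.** For independent rows $O,O'$, the variable $\kappa=\langle k_O,k_{O'}\rangle$ lies in $[0,N]$ and has mean $1+x^2$. Since $\langle z_O,z_{O'}\rangle=\kappa-1$,
$$\mathbb E\langle z_O,z_{O'}\rangle^2\le\mathbb E\kappa^2\le N(1+x^2).$$
The left side is the squared Hilbert–Schmidt norm of $\Sigma=\mathbb E[z_O\otimes z_O]$. Hence
$$\mathbb E\langle z_O,\bar z\rangle^2=\langle\bar z,\Sigma\bar z\rangle\le x^2\sqrt{N(1+x^2)}.$$
Let $y=\sqrt{N(1+x^2)}/s$. The variance formula for a U-statistic of order two gives
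$$\operatorname{Var}S\le\frac4s\operatorname{Var}\langle z_O,\bar z\rangle+\frac2{s(s-1)}\operatorname{Var}\langle z_O,z_{O'}\rangle\le4x^2y+4y^2.$$

**Step 2: one batch.** By Chebyshev's inequality, $|S-x^2|\le4x\sqrt y+4y$ with probability at least $3/4$. On this event $S\le(x+2\sqrt y)^2$. If $x\ge5\sqrt y$, then also $S\ge(x-5\sqrt y)^2$. With $\rho=N^{1/4}/\sqrt s$, it follows that
$$\big|\sqrt{[S]_+}-x\big|\le5\sqrt y=5\rho(1+x^2)^{1/4}.$$
The right side is at most $8\rho$ for $x\le2$, and at most $4\rho x$ for $x>2$. In the second case $\sqrt{[S]_+}\ge x[1-4\rho]_+\ge2-8\rho$. In both cases,
$$\big|\min\{2,\sqrt{[S]_+}\}-\min\{2,x\}\big|\le8\rho.$$

**Step 3: the endpoint.** The median $\widehat x$ satisfies the same bound except with probability $e^{-J/8}\le\delta/2$. The mean cost in (4) is within $\sqrt{\ell_\delta/(2n)}$ of its expectation except with probability $\delta/2$. Finally, $4\rho+\sqrt{\ell_\delta/(2n)}\le r_n$. Therefore $\min\{1,\Phi_\nu(k)\}\le U\le\Phi_\nu(k)+2r_n$, and Lemma 1(1) finishes the proof. ∎

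## C Proofs for the Lower Bounds

### C.1 Resampling and Proof of Theorem 2

Let $N=n^2$. Draw a pool of $N$ independent rows from $\mu$, with empirical law $\widehat\mu$. Draw the $n$ scoring rows from $\widehat\mu$ using independent uniform indices.

The event $\mathcal D$ that these indices are distinct is independent of the pool and has probability at least $1/2$. Given $\mathcal D$, the scoring rows are independent with law $\mu$. For any event $\mathcal B$ about the output and any event $\mathcal G$ about the pool, this gives
$$\Pr_\mu(\mathcal B)=\Pr(\mathcal B\mid\mathcal D)\le2\Pr(\mathcal B\cap\mathcal G)+\Pr(\mathcal G^c). \tag{C1}$$

Take $\mathcal B=\{U<w(N)-z/n\}$ and $\mathcal G=\{W(\widehat R_N,P)\ge w(N)-z/n\}$. Their intersection is a coverage failure under $\widehat\mu$, so it has probability at most $\delta$. Inequality (1) bounds $\Pr(\mathcal G^c)$. ∎

### C.2 Proofs of Proposition 1 and Corollary 1

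Write $P=\sum_h\pi_hV_h$. Couple $\widehat R_{NB}$ and $P$ optimally, and attach the row label $I$ and the component label $H$. Independently, split the rows uniformly at random into $B$ batches of size $N$. Let $J$ be the batch containing $I$.

Condition on the rows and the split. Let $\widehat R^j$ be the empirical reference of batch $j$, and put
$$P_j=\mathcal L(Y\mid J=j),\qquad P_{jh}=\mathcal L(Y\mid J=j,H=h),\qquad\pi^j=\mathcal L(H\mid J=j).$$
The average of $W(\widehat R^j,P_j)$ over $j$ is at most $W(\widehat R_{NB},P)$. Moreover,
$$W(P_j,P)\le\sum_h\pi_h^jW(P_{jh},V_h)+\mathrm{TV}(\pi^j,\pi).$$
By Marton's inequality and concavity of the square root, the first term averages to at most
$$\sqrt{I(Y;J\mid H)/(2G)}\le\sqrt{\log B/(2G)}.$$

Over the random split, $\pi^j$ is the mean of $N$ probability vectors sampled without replacement from a list with mean $\pi$. Thus $\operatorname{Var}\pi_h^j\le\pi_h/N$, and $\mathbb E\,\mathrm{TV}(\pi^j,\pi)\le\frac12\sqrt{C/N}$. Each batch consists of $N$ independent rows from $\mu$, so the triangle inequality proves the proposition.

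For the corollary, take $B=G^2$. Then $NB\ge n^2$ and $CG\le N\le2n^2/G^2$. Substitute the proposition into (5) and use $\frac12+4\sqrt2+34\cdot2^{1/4}<47$. ∎

### C.3 Proof of Theorem 3

Below, $o(1)$ refers to $s\to\infty$ with $\epsilon$ fixed. It is uniform over instances and endpoints.

**Step 1: matched moments.** Put $L=\lceil2\log_2s\rceil$, $\beta=L/12$, $\theta=\sqrt\epsilon/(2L)$, and $\alpha=\tanh^2\theta$. Let $x_0,\dots,x_L$ be the extremal points of the Chebyshev polynomial $T_L$, moved affinely to $[\alpha\beta,\beta]$. Lagrange interpolation gives weights $\lambda_j$ with
$$f(0)=\sum_j\lambda_jf(x_j)\quad\text{for all polynomials }f\text{ of degree at most }L. \tag{C2}$$
In particular $\sum_j\lambda_j=1$. Since $0$ lies outside the interval, the weights alternate in sign. Applying (C2) to the shifted $T_L$ gives
$$\sum_j|\lambda_j|=T_L\!\left(\frac{1+\alpha}{1-\alpha}\right)=\cosh(2L\theta)=\cosh\sqrt\epsilon\le1+\epsilon .$$
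Writing $\lambda_j^\pm$ for positive and negative parts, we obtain $\sum_j\lambda_j^-\le\epsilon/2$.

**Step 2: two random laws.** Construct random measures $\Lambda^\pm$ as follows. For each $j$, take a Poisson number of atoms with mean $2s\lambda_j^\pm/x_j$. Give each of them mass $x_j/(2s)$ and an independent location from $\mu$. Put
$$M_0=\mu+\Lambda^-,\qquad M_1=\Lambda^+.$$
Both total masses have mean $1+\sum_j\lambda_j^-$ and variance at most $\beta/s=o(1)$. Let $\mu_0,\mu_1$ be the normalized measures, defined arbitrarily if the mass vanishes. With probability $1-o(1)$, $\mathrm{TV}(\mu_0,\mu)\le\epsilon$.

**Step 3: indistinguishability.** Observe a Poisson process of intensity $2sM_i$, and let $f_r(x)=x^{r-1}e^{-x}/r!$. By Poisson marking, the observation consists of independent locations from $\mu$, each repeated some number $r\ge1$ of times. The counts for different $r$ are independent Poisson variables. Their means are
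$$2s\Big(f_r(0)+\sum_j\lambda_j^-f_r(x_j)\Big)\ \text{ under }M_0,\qquad2s\sum_j\lambda_j^+f_r(x_j)\ \text{ under }M_1.$$
Expand each $f_r$ in a power series. Degrees at most $L$ cancel in the difference, by (C2). In degree $d\ge1$, the absolute coefficients sum over $r$ to at most $2^{d+1}/(d+1)!\le2^d/d!$. The absolute differences of the means therefore sum to at most
$$4s\sum_{d>L}\frac{(2\beta)^d}{d!}\le4s\sum_{d>L}2^{-d}\le\frac4s .$$
This bounds the total variation distance between the two observations.

With probability $1-o(1)$ at least $s$ points are observed. Given $M_i$ and the count, $s$ of them chosen in random order are independent draws from $\mu_i$. So the two mixture laws of $s$ rows are at distance $o(1)$.

**Step 4: the cost under $\mu_1$.** We have $\alpha\ge\theta^2/2$, so $\alpha\beta\ge\epsilon/(96L)$. For a suitable absolute $C_0$, with probability $1-o(1)$, the law $\mu_1$ has at most $N_s=\lceil C_0s\log s/\epsilon\rceil$ atoms, each of weight at most $\beta/s$.

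Condition on such weights $p_i$, padded with zeros to length $N_s$. The locations are still independent with law $\mu$. Averaging over cyclic shifts of the weights and using convexity gives
$$\mathbb E\,W\Big(\sum_ip_iQ_{O_i},P\Big)\ge w_\mu(N_s).$$
Since $\sum_ip_i^2\le\beta/s$, McDiarmid's inequality shows that $W(R_{\mu_1},P)\ge w_\mu(N_s)-\epsilon$ with probability $1-o(1)$.

**Step 5: conclusion.** Coverage forces $U\ge w_\mu(N_s)-\epsilon$ with probability at least $1-\delta-o(1)$ under the mixture for $\mu_1$. By Step 3, the same holds under the mixture for $\mu_0$. For large $s$, some realization $\mu'$ of $\mu_0$ has $\mathrm{TV}(\mu',\mu)\le\epsilon$ and gives this event probability at least $1-2\delta$. Coupling the rows maximally shows that $|w_{\mu'}(N_s)-w_\mu(N_s)|\le\epsilon$. ∎

## D Proofs for Structural Replacement

### D.1 Proof of Theorem 4

**Lower bound.** Let $n\ge n^*$ and $N=n^2$. Suppose that some $Q\in\mathcal F$ has $\mathbb E\,W(\widehat R_N,Q)<w(N)-1/n$. Let $\mathcal G=\{W(\widehat R_N,Q)\le W(\widehat R_N,P)\}$. One row changes the difference of these two costs by at most $2/N$, so McDiarmid's inequality gives $\Pr(\mathcal G^c)\le e^{-1/2}$.

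On $\mathcal G$ we have $\eta(\widehat\mu)\le0$. By (C1), every replacement test with $n$ rows certifies under $\mu$ with probability at most $0.2+e^{-1/2}<0.9$. This contradicts $n\ge n^*$ and proves the first inequality in (7).

The second inequality in (7) follows from convexity. Taking $n=\max\{n^*,\lceil1/\epsilon\rceil\}$ gives the first bound in (8).

**Upper bound.** Put $\epsilon'=\epsilon/8$. Taking a total-variation net in each block gives an $\epsilon'$-net $\mathcal N\subset\mathcal F$ for $W$, of size at most $(1+1/\epsilon')^{D_{\mathrm{flat}}}$. For each $Q\in\mathcal N$, choose a 1-Lipschitz $f_Q$ with values in $[0,1]$ such that $\mathbb E_Rf_Q-\mathbb E_Qf_Q=W(R,Q)$. Define
$$L=\min_{Q\in\mathcal N}\big(\mathbb E_{\widehat R_n}f_Q-\mathbb E_Qf_Q\big)-2\epsilon'.$$
Take $n$ of the order stated in (8). Under any row law $\nu$, Hoeffding's inequality and a union bound put all the empirical means within $\epsilon'$ of their expectations with probability at least $0.95$. On this event $L\le\Delta(R_\nu)$. If $\nu=\mu$, then also $L\ge\Delta-3\epsilon/8$.

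Compute $U$ by (4) with $\delta=0.05$ and the kernel of Lemma 1(2) for $N=N(\Delta-\epsilon)$. For $C_1$ large enough, $2r_n\le\epsilon/2$. The endpoint is valid, and under $\mu$ it is at most $\Delta-\epsilon/2$ with probability at least $0.95$. Hence $U<L$ is a replacement test with the required power. ∎

### D.2 Proof of Proposition 2

Information and cost are both convex in the channel from $O$ to $Y$. So $\mathcal I$ is convex and nonincreasing. It is finite for $t\ge W(R_{\mu_1},P_1)$, and therefore continuous above that value.

**Converse.** Suppose $w(N)\le t$. Draw $Y\sim k_OP$ with the kernel of Lemma 1(2). Then $Y\sim P$ and $I(O;Y)\le\log N$. Let $O_j,Y_j$ be the parts in module $j$, and put $t_j=\mathbb E\,W(Q_{O_j},\mathcal L(Y_j\mid O_j))$. Projecting couplings onto modules and applying Jensen's inequality gives $M^{-1}\sum_jt_j\le t$. Since the $O_j$ are independent,
$$\log N\ge I(O;Y)\ge\sum_jI(O_j;Y_j)\ge\sum_j\mathcal I(t_j)\ge M\mathcal I(t).$$

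**Achievability.** Fix $W(R_{\mu_1},P_1)<t'<t$ and $\epsilon>0$. Choose a one-module channel with cost at most $t'$ and information at most $\mathcal I(t')+\epsilon$. Let $k_o$ be the density of its $M$-fold product with respect to $P$.

Put $N_0=e^{M(\mathcal I(t')+2\epsilon)}$, and split $k_o=k'_o+k''_o$ with $k'_o=k_o\mathbf 1\{k_o\le N_0\}$. The law of large numbers for $\log k_O(Y)$ gives $\mathbb E_\mu\mathbb E_Pk''_O\to0$. Bound the empirical fluctuation of $k'$ in $L^2(P)$ and that of $k''$ in $L^1(P)$. As in Lemma 1, this gives
$$w(N)\le t'+\tfrac12\sqrt{N_0/N}+\mathbb E_\mu\mathbb E_Pk''_O.$$
For $N=\lceil N_0e^{M\epsilon}\rceil$, the right side is eventually below $t$. Let $\epsilon\downarrow0$ and $t'\uparrow t$. ∎

### D.3 Proof of Theorem 5

**Step 1: reduction to labels.** Let $d_M$ be the normalized Hamming distance on labels, with transport cost $W^{\mathrm{lab}}$. For any two label laws $\alpha,\alpha'$, we claim that
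$$2aW^{\mathrm{lab}}(\alpha,\alpha')-b^{-1/2}\le W(\mathbb E_\alpha V_Z,\mathbb E_{\alpha'}V_{Z'})\le2aW^{\mathrm{lab}}(\alpha,\alpha'). \tag{D1}$$
The upper bound follows from $W(V_z,V_{z'})\le2a\,d_M(z,z')$ and convexity.

For the lower bound, attach both labels to a state coupling $(X,Y)$. Its cost is at least $M^{-1}\sum_j\mathbb E|\bar X_j-\bar Y_j|$, where bars denote module averages. Given its own label, each average has standard deviation at most $1/(2\sqrt b)$. The triangle inequality proves (D1).

If $Y$ instead has any product law, each $\bar Y_j$ has standard deviation at most $1/(2\sqrt b)$ around a constant. The conditional mean of $\bar X_j$ under $R$ has expected distance at least $2ap$ from every constant, because $p<\frac12$. Taking $Q=V_{(0,\dots,0)}$ for the upper bound, we get
$$2ap-b^{-1/2}\le\Delta\le A_{\mathrm{ref}}\le2ap. \tag{D2}$$
The two label laws are at distance $|p-q|$, so (D1) and (D2) give the limit of $\eta$.

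**Step 2: the label exponent.** Couplings of $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$ form a segment parametrized by the mismatch probability. Mutual information is convex along it. It vanishes only at independence, where the mismatch is $p+q-2pq>p$.

Thus $\mathcal I(p)$ for the label problem is attained at mismatch $p$. The masses at $(0,0),(0,1),(1,0),(1,1)$ are then
$$1-p-q/2,\qquad q/2,\qquad p-q/2,\qquad q/2.$$
This gives $\mathcal I(p)=I_{p,q}>0$.

**Step 3: conclusion.** Since $p>|p-q|$, Proposition 2 applies to the label problem for all $t$ near $p$. By (D1) and continuity of $\mathcal I$,
$$M^{-1}\log N(2at+o(1))\to\mathcal I(t).$$
With (D2), this proves the limit for $N(\Delta)$.

For small fixed $\epsilon$, (8) and $D_{\mathrm{flat}}=2Mb=e^{o(M)}$ place every limit point of $M^{-1}\log n^*$ between $\frac12\mathcal I(p+\epsilon/(2a))$ and $\frac12\mathcal I(p-\epsilon/(2a))$. Let $\epsilon\downarrow0$. ∎

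## E Proof of the Three-Halves Law

### E.1 Upper Bound

Take the kernel of Lemma 1(2), write $k(x,y)=k_x(y)\in[0,N]$, and extend it by zero outside the supports of $R$ and $P$. Put $t=w(N)$ and $u=k/N$.

**Step 1: a deterministic bound.** For any pair $(R',P')$, let $\alpha(x)=\int k(x,y)\,dP'(y)$ and $\beta(y)=\int k(x,y)\,dR'(x)$. Define
$$T_1=\iint k\,dR'dP',\quad T_2=\iint kc\,dR'dP',\quad T_3=\int\alpha^2dR',\quad T_4=\int\beta^2dP'.$$
The measure $k\,(R'\otimes P')$ has marginals $\alpha R'$ and $\beta P'$. Scale down its overfull rows and then its overfull columns. This removes mass at most $\int[\alpha-1]_+dR'+\int[\beta-1]_+dP'$. Complete what remains to a coupling, at cost at most 1 per unit mass. Then
$$\begin{aligned}W(R',P')&\le T_2+\int[1-\alpha]_+dR'+\int[\beta-1]_+dP'\\&\le T_2+\sqrt{T_3-2T_1+1}+\sqrt{T_4-2T_1+1}.\end{aligned} \tag{E1}$$
Under $(R,P)$ we have $\alpha=\beta=1$ almost surely. Hence $T_1=T_3=T_4=1$ and $T_2\le t$.

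**Step 2: the endpoint.** Write $k_{ij}=k(X_i,Y_j)$, and similarly $u_{ij}$ and $c_{ij}$. Let $\widehat T_1$ and $\widehat T_2$ be the averages of $k_{ij}$ and $k_{ij}c_{ij}$. Let $\widehat T_3$ be the average of $k_{ij}k_{ij'}$ over all $i$ and $j\ne j'$, and define $\widehat T_4$ symmetrically. All four estimators are unbiased.

Put $\Lambda=10\log n$. Output $\min\{1,t+7\epsilon\}$ if both checks below pass, and output 1 otherwise.

- (i) Every row sum and column sum of $(u_{ij})$ is at most $\Lambda$.
- (ii) $|\widehat T_1-1|\le\epsilon^2$, $\widehat T_2\le t+\epsilon^2$, and $\widehat T_3,\widehat T_4\le1+\epsilon^2$.

The assumption $N\ge n$ makes $n$ and $n\epsilon$ as large as we wish when $c_0$ is small.

**Step 3: variance under bounded degrees.** Suppose that $n\alpha/N\le8\Lambda$ and $n\beta/N\le8\Lambda$ on the supports. Consider $S=\sum_{i}\sum_{j\ne j'}u_{ij}u_{ij'}$. Its terms are indexed by paths with two edges, and vertex-disjoint paths give independent terms.

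Fix one path and its sample points. A second path can meet it in a bounded number of patterns. For each pattern, root the second path at a shared vertex. Using $u\le1$, keep only the edge from each new vertex toward the root. Summing and integrating the new vertices from the leaves costs at most $8\Lambda$ each. There are at most two new vertices, so $\operatorname{Var}S=O(\Lambda^2\mathbb ES)$.

The same argument applies to the other three sums. After normalization, using $n\le N$,
$$\operatorname{Var}\widehat T_r=O\big(\Lambda^2N^2n^{-3}T_r\big)=O\big(c_0^2\epsilon^4T_r\big).$$
For small $c_0$, with probability at least $0.99$,
$$|\widehat T_r-T_r|\le\tfrac14\epsilon^2\sqrt{T_r}\qquad(r=1,\dots,4). \tag{E2}$$

**Step 4: accuracy.** Under $(R,P)$, given its own sample point, each row or column sum is a sum of independent $[0,1]$ variables with total mean $n/N\le1$. It exceeds $\Lambda$ with probability at most $e^{2-\Lambda}$. A union bound handles check (i), and (E2) implies check (ii).

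**Step 5: validity.** Let $(R',P')$ be arbitrary. Call $x$ heavy if $n\alpha(x)/N>4\Lambda$, and define heavy $y$ in the same way.

If some $X_i$ is heavy, then by Chernoff's bound the first such row has sum at most $\Lambda$ with conditional probability at most $e^{-\Lambda}$. The same holds for columns. So check (i) passes with a heavy point in the sample with probability at most $2e^{-\Lambda}$.

If either heavy set has mass above $\epsilon$, the sample avoids it with probability at most $e^{-n\epsilon}$. The output is then 1 with probability at least $0.9$.

Otherwise, condition on sampling no heavy point. The draws are then independent from the conditioned laws $R'',P''$. These are within total variation $\epsilon$ of $R',P'$, and they satisfy the hypothesis of Step 3. For this pair, (E2) and check (ii) imply $T_r\le4$, and hence $|\widehat T_r-T_r|\le\epsilon^2/2$. By (E1),
$$W(R'',P'')\le t+\tfrac32\epsilon^2+2\sqrt{9/2}\,\epsilon\le t+5\epsilon.$$
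Therefore $W(R',P')\le t+7\epsilon$. Coverage fails with probability at most $0.01+2e^{-\Lambda}\le0.1$. ∎

### E.2 Lower Bound

**The instance.** Let $N=\lceil3n^{3/2}\rceil+1$, and let $D$ be a large integer. States are pairs $(u,f)$ with $u\in[D]$ and $f:[D]\to[N]$. Let $R$ and $P$ be uniform, and put
$$c\big((u,f),(v,g)\big)=\mathbf 1\{f(v)\ne g(u)\}.$$
The kernel $k=N\mathbf 1\{c=0\}$ has both marginals equal to 1 and has cost zero. Lemma 1(3) gives $w(N')\le\frac12\sqrt{N/N'}$. Since $N\le5n^{3/2}$, this proves the claim about $w$.

**A random alternative.** Draw independent fair bits $\sigma_u$. Given these, draw independent $H_{uv}\sim\mathrm{Bern}(2\sigma_u/N)$. Draw all values $f_u(v)$ independently and uniformly. Set $g_v(u)=f_u(v)$ if $H_{uv}=1$, and otherwise draw $g_v(u)$ uniformly from the other $N-1$ values.

Let $R'$ be uniform on the points $(u,f_u)$, and let $P'$ be uniform on the points $(v,g_v)$. A source point with $\sigma_u=0$ has cost 1 to every target point. Hence $W(R',P')\ge0.4$ with probability tending to 1 as $D\to\infty$.

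**Indistinguishability.** Except with probability at most $n^2/D$, the sampled indices on each side are distinct. Given these indices and the $n\times n$ matrix of matches $\mathbf 1\{c(X_i,Y_j)=0\}$, the remaining data have the same law in both experiments. Indeed, each compared pair of function values is uniform subject to equality or inequality, and all other observed values are independent and uniform.

Under $(R,P)$ the matches are independent $\mathrm{Bern}(1/N)$ variables. Under the alternative the rows of the matrix are independent, each with likelihood ratio
$$\tfrac12\prod_{j=1}^n(1+\zeta_j)+\tfrac12\prod_{j=1}^n(1-\zeta_j).$$
Here $\zeta_j=1$ at a match and $\zeta_j=-\xi$ otherwise, with $\xi=1/(N-1)$. Under $(R,P)$, $\mathbb E\zeta_j=0$ and $\mathbb E\zeta_j^2=\xi$. The second moment of the ratio is therefore
$$\tfrac12(1+\xi)^n+\tfrac12(1-\xi)^n\le\cosh(n\xi)\le e^{n^2\xi^2/2}.$$
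For the whole matrix, $\chi^2\le e^{n^3\xi^2/2}-1\le e^{1/18}-1$. The total variation distance is thus at most $0.12$.

Under the alternative, a two-sample valid endpoint is at least $0.4$ with probability at least $0.9-o(1)$ as $D\to\infty$. Under $(R,P)$, the same event has probability at least $0.78-o(1)$, which exceeds $3/4$ for large $D$. ∎
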